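# An elementary proof of the expansion of the residual distribution function in semiparametric transformation models

Claude

*Autonomous unpublished manuscript*

## Abstract

Heuchenne, Samb and Van Keilegom (2015) gave a uniform i.i.d. representation for the empirical distribution function of the residuals in the model $\Lambda_{\theta_o}(Y)=m(X)+\varepsilon$, where $m$ is estimated by a kernel method with bandwidth $h$ and the estimator of $\theta_o$ is asymptotically linear. We give a short proof based on Bernstein's inequality and variance calculations, under weaker moment, smoothness and bandwidth conditions. We suppose that the support of $X$ is a finite union of compact intervals, and that the kernel keeps a positive mass near their end points. Our proof also covers the observations near the boundary, which the original argument does not treat. They contribute a deterministic term of order $h^2$. This term is negligible if boundary kernels are used or if $nh^4\to0$, but it cannot be dropped in general.

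## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations of a pair $(X,Y)$ of real random variables such that

$$\Lambda_{\theta_o}(Y)=m(X)+\varepsilon. \tag{1.1}$$

The error $\varepsilon$ is centered and independent of $X$, the function $m$ is smooth, and the transformation belongs to a known family $\{\Lambda_\theta:\theta\in\Theta\subset\mathbb R^p\}$. Heuchenne, Samb and Van Keilegom (2015), abbreviated HSV, estimate the distribution function $F_\varepsilon$ of $\varepsilon$ by the empirical distribution function of the residuals. Their Theorem 3.1 writes the estimation error as an i.i.d. average plus a uniformly negligible remainder. The purpose of this paper is to simplify its proof.

The difficulty is that every residual depends on the whole sample. The standard solution goes back to Akritas and Van Keilegom (2001). One shows that the error of the regression estimator lies in a Hölder ball, and that the indicators indexed by this ball form a Donsker class. HSV follow this route. They need uniform rates for the kernel estimator and two of its derivatives, obtained by adapting Einmahl and Mason (2005), together with the entropy of Hölder balls and the bracketing central limit theorem. Neumeyer, Noh and Van Keilegom (2016) extended the expansion to heteroscedastic models with several covariates, using local polynomials. In the model without transformation, Müller, Schick and Wefelmeyer (2004) avoid entropy bounds, but they smooth the empirical distribution function and use exponential inequalities for degenerate U-statistics.

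We keep the usual separation into a fluctuation term and a drift term, but we measure the regression error by its *total variation*. The region under a graph of small variation is well approximated by few rectangles, so Bernstein's inequality controls the fluctuation. The variation is bounded by an integral, so pointwise variances control it in turn. All the tools listed above can then be dispensed with.

The individual devices are classical. Our dyadic approximation is an explicit form of chaining, and related decompositions appear in discrepancy and matching theory (e.g. Leighton and Shor, 1989). The bound for rectangles is a simple case of the relative deviation inequalities of Vapnik and Chervonenkis. Rounding an estimator to a grid is an idea of Le Cam.

One point in the statement of HSV needs correcting. Their estimator uses all residuals, whereas their bounds on the kernel estimator concern an interior subset of the support of $X$. Theorem 3.1 below gives their representation, with the same influence function and for all their bandwidths, together with the deterministic contribution of the boundary. Proposition 3.1 shows that this contribution cannot always be omitted.

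Section 2 defines the estimator, and Section 3 contains the assumptions and results. These are proved in Section 4 from two auxiliary propositions, which are established in the appendices.

## 2 The estimator

Let $m_\theta(x)=\mathbb E(\Lambda_\theta(Y)|X=x)$ and $\varepsilon_\theta=\Lambda_\theta(Y)-m_\theta(X)$. Given an estimator $\widehat\theta$ of $\theta_o$, put

$$\widehat m_\theta(x)=\frac{\sum_{i}K_h(x,X_i)\Lambda_\theta(Y_i)}{\sum_{i}K_h(x,X_i)},\qquad \widehat\varepsilon_i=\Lambda_{\widehat\theta}(Y_i)-\widehat m_{\widehat\theta}(X_i),\qquad \widehat F(t)=\frac1n\sum_{i=1}^n 1(\widehat\varepsilon_i\le t).$$

HSV use the profile likelihood estimator of $\theta_o$ and the *ordinary weights* $K_h(x,z)=h^{-1}K((z-x)/h)$, where $K$ is a kernel of order $q$. After rescaling $h$, we may suppose that $K$ is supported in $[-1,1]$.

Our proof applies equally to *corrected weights*, that is, to boundary kernels in the sense of Gasser and Müller (1979). Let $\mathcal X$ be the support of $X$, and let $\mathcal E_h$ be the set of points of $\mathcal X$ within distance $h$ of an end point. If $x=x_0+sh$, with $x_0$ a left end point and $0\le s\le1$, replace $K$ by

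$$L_s(v)=K(v)+\pi_s(v)(1-v^2)_+^2,$$

where $\pi_s$ is the polynomial of degree less than $q$ determined by

$$\int_{-s}^1v^kL_s(v)\,dv=1(k=0),\qquad k=0,\dots,q-1. \tag{2.1}$$

Right end points are treated by reflection. The weights for $x\notin\mathcal E_h$, and the estimator $\widehat\theta$, are left unchanged.

## 3 Asymptotic results

### 3.1 Notations

We write $F_\theta(t|x)=\mathbb P(\varepsilon_\theta\le t|X=x)$, so that $F_{\theta_o}(t|x)=F_\varepsilon(t)$. The densities of $X$ and $\varepsilon$ are $f_X$ and $f_\varepsilon$. A dot denotes a gradient in $\theta$, and $\mathcal N\subset\Theta$ is a closed ball centered at $\theta_o$. Define

$$\bar f(x)=\mathbb E K_h(x,X),\qquad \bar m(x)=\frac{\mathbb E[K_h(x,X)m(X)]}{\bar f(x)},\qquad b(x)=\bar m(x)-m(x).$$

For a function $g$ on $\mathcal X$, the norms $\|g\|_1$ and $\|g\|_2$ refer to Lebesgue measure, and $\|g\|_V$ is the sum of $\sup|g|$ and the total variation of $g$. We put $\ell=\log n$ and $a_n=(nh)^{-1/2}$. Throughout, $n$ is large and $C$ denotes constants that depend only on the model and the kernel.

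### 3.2 Technical assumptions

**(C1)** $K$ is symmetric, continuously differentiable and supported in $[-1,1]$. For some $q\ge4$, $\int v^kK(v)dv=1(k=0)$ for $k=0,\dots,q-1$.

**(C2)** $nh^{2q}\to0$ and $nh^3/(\log n)^6\to\infty$.

**(C3)** On $\mathcal X$, the density $f_X$ is positive and $q-1$ times continuously differentiable, and $m$ is $q$ times continuously differentiable.

**(C4)** $\mathbb E\varepsilon^2<\infty$.

**(C5)** $F_\theta(t|x)$ is twice continuously differentiable in $(\theta,t)\in\mathcal N\times\mathbb R$, with first and second derivatives bounded uniformly in $(\theta,t,x)$.

**(C6)** $\Lambda_\theta(y)$ and $m_\theta(x)$ are continuously differentiable in $\theta\in\mathcal N$. The gradient $\dot m_\theta(x)$ is uniformly bounded, and $M(Y)=\sup_{\theta\in\mathcal N}\|\dot\Lambda_\theta(Y)\|$ is integrable.

**(C7)** $\widehat\theta-\theta_o=n^{-1}\sum_i\rho(X_i,Y_i)+o_P(n^{-1/2})$, where $\rho(X,Y)$ is centered and square integrable.

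Conditions (C1)–(C6) follow from assumptions (A1)–(A7) of HSV. In particular, HSV work with $nh^{q+1}/\log h^{-1}\to\infty$ (see the proof of their Proposition 5.6). Even the weaker condition $nh^{3+2\delta}/\log h^{-1}\to\infty$ for some $\delta>0$, which their Hölder bound requires, implies the second part of (C2).

Condition (C7) is the conclusion of Theorem 4.1 of Linton, Sperlich and Van Keilegom (2008) for the profile likelihood estimator. HSV quote it within their theorem in order to define $\rho$, and we take it as given in the same way.

To treat the boundary we use one condition that is not listed by HSV.

**(B)** $\mathcal X$ is a finite union of nondegenerate compact intervals. If ordinary weights are used, then $\mu_0(s)>0$ for $0\le s\le1$, where $\mu_k(s)=\int_{-s}^1v^kK(v)dv$.

The second part says that the limit of the denominator of $\widehat m_\theta$ does not vanish near an end point. This has to be required because kernels of higher order take negative values.

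### 3.3 Main results

Let $H(t)=\mathbb E\dot F_{\theta_o}(t|X)$. The influence function of HSV is

$$\phi(t,X,Y)=1(\varepsilon\le t)-F_\varepsilon(t)+f_\varepsilon(t)\,\varepsilon+\rho(X,Y)^\top H(t).$$

**Theorem 3.1.** *Assume (C1)–(C7) and (B). Then, for ordinary or corrected weights,*

$$\widehat F(t)-F_\varepsilon(t)=\frac1n\sum_{i=1}^n\phi(t,X_i,Y_i)+B_n(t)+R_n(t),$$

*where $\sup_{t\in\mathbb R}|R_n(t)|=o_P(n^{-1/2})$ and*

$$B_n(t)=\int_{\mathcal E_h}\{F_\varepsilon(t+b(x))-F_\varepsilon(t)\}\,dF_X(x)=O(h^2)$$

*uniformly in $t$. If the weights are corrected, or if $nh^4\to0$, then $\sup_t|B_n(t)|=o(n^{-1/2})$, so that $B_n$ can be omitted.*

**Corollary 3.1.** *Under the same assumptions, $n^{1/2}(\widehat F-F_\varepsilon-B_n)$ converges weakly in $\ell^\infty(\mathbb R)$ to a centered Gaussian process with covariance $\mathbb E[\phi(t,X,Y)\phi(t',X,Y)]$.*

HSV state their theorem for ordinary weights and without $B_n$. By Theorem 3.1, that form holds exactly when $\sup_t|B_n(t)|=o(n^{-1/2})$. The next result, which is not needed for the proof of the theorem, shows that this can fail.

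**Proposition 3.1.** *Assume (C1)–(C7) and (B), with $\mathcal X=[x_0,x_1]$ and ordinary weights. Put $D=m'(x_0)f_X(x_0)-m'(x_1)f_X(x_1)$ and $\kappa=\int_0^1\mu_1(s)/\mu_0(s)\,ds$. Then, uniformly in $t$,*

$$B_n(t)=\kappa Dh^2f_\varepsilon(t)+O(h^3).$$

*If $\mu_1(0)>0$, then $\kappa>0$. In that case $B_n$ cannot be omitted when $D\ne0$ and $nh^4\not\to0$.*

For example, the fourth order kernel $K(v)=\frac{315}{512}(3-11v^2)(1-v^2)_+^3$ is allowed by HSV, and it has $\mu_0\ge1/2$ and $\mu_1(0)=63/1024$.

## 4 Proofs

### 4.1 Auxiliary results

Let $P$ be the law of $(X,Y)$, let $P_n$ be the empirical measure, and put $\nu_n=n^{1/2}(P_n-P)$. For a function $v$ on $\mathcal X$, define

$$Z_\theta=\Lambda_\theta(Y)-\bar m(X),\qquad A_\theta(v)=\{Z_\theta\le v(X)\}.$$

We regard $A_\theta(v)$ as a set of values of $(X,Y)$. Its probability is

$$P(A_\theta(v))=\int F_\theta\big(v(x)+\bar m(x)-m_\theta(x)\,\big|\,x\big)\,dF_X(x). \tag{4.1}$$

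Let $\Theta_n$ be the set of points of the lattice $\theta_o+n^{-3}\mathbb Z^p$ within distance $n^{-1/3}$ of $\theta_o$.

The first proposition holds for all $v$ simultaneously, so it may be applied to a function chosen from the data.

**Proposition 4.1.** *Assume (C1)–(C6) and (B). With probability tending to one, for all $\theta\in\Theta_n$, all $t\in\mathbb R$ and all $v$ with $V=\|v\|_V<\infty$,*

$$\big|\nu_n(A_\theta(t+v))-\nu_n(\varepsilon\le t)\big|\le C\big\{(V\ell^3)^{1/2}+V\ell^2+\ell^{-1}\big\}.$$

**Proposition 4.2.** *Assume (C1)–(C7) and (B). Let $u=\widehat m_{\widehat\theta}-\bar m$ and $\lambda=\mathbb E\dot\Lambda_{\theta_o}(Y)$. Then*

*(i) $\|u\|_2=O_P(a_n)$ and $\|u\|_V=O_P(a_n/h)$;*

*(ii) $\int u\,dF_X=n^{-1}\sum_i\varepsilon_i+(\widehat\theta-\theta_o)^\top\lambda+o_P(n^{-1/2})$.*

Both propositions are proved in Appendix A. The elementary bounds on the weights and on the bias $b$ are collected in Lemma 2 of Appendix B.

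### 4.2 Proofs of the main results

**Proof of Theorem 3.1.** All remainders in this proof are uniform in $t$. Let $\widetilde\theta$ be a point of $\Theta_n$ nearest to $\widehat\theta$. By (C6) and (C7), with probability tending to one we have $\|\widetilde\theta-\widehat\theta\|\le Cn^{-3}$ and

$$\max_i|\Lambda_{\widehat\theta}(Y_i)-\Lambda_{\widetilde\theta}(Y_i)|\le Cn^{-3}\sum_iM(Y_i)\le n^{-1}.$$

Since $\widehat\varepsilon_i=\Lambda_{\widehat\theta}(Y_i)-\bar m(X_i)-u(X_i)$, it follows that

$$P_n\big(A_{\widetilde\theta}(t+u-n^{-1})\big)\le\widehat F(t)\le P_n\big(A_{\widetilde\theta}(t+u+n^{-1})\big).$$

We show that both bounds have the required expansion.

Let $v=u\pm n^{-1}$ and $e=v-(m_{\widetilde\theta}-m)$. By Proposition 4.2(i) and (C2), $\|v\|_V=O_P((nh^3)^{-1/2})=o_P(\ell^{-3})$. Hence Proposition 4.1 and (4.1) give

$$P_n(A_{\widetilde\theta}(t+v))=(P_n-P)(\varepsilon\le t)+\int F_{\widetilde\theta}(t+b(x)+e(x)|x)\,dF_X(x)+o_P(n^{-1/2}). \tag{4.2}$$

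Put $r=|e|+\|\widetilde\theta-\theta_o\|$, so that $\|r\|_2=O_P(a_n)$ by Proposition 4.2(i) and (C6). By Lemma 2, $|b|\le Ch$. On the segment from $(\theta_o,t+b)$ to $(\widetilde\theta,t+b+e)$, the gradient of $(\theta,s)\mapsto F_\theta(s|x)$ is therefore within $C(r+h)$ of its value at $(\theta_o,t)$, by (C5). Thus

$$\big|F_{\widetilde\theta}(t+b+e|x)-F_\varepsilon(t+b)-f_\varepsilon(t)e-(\widetilde\theta-\theta_o)^\top\dot F_{\theta_o}(t|x)\big|\le Cr(r+h).$$

The right side has integral $O_P(a_n^2+ha_n)=o_P(n^{-1/2})$.

By (C6), the map $\theta\mapsto\int m_\theta\,dF_X=\mathbb E\Lambda_\theta(Y)$ has gradient $\lambda$ at $\theta_o$. So Proposition 4.2(ii) yields $\int e\,dF_X=n^{-1}\sum_i\varepsilon_i+o_P(n^{-1/2})$. The integral in (4.2) is therefore

$$\int F_\varepsilon(t+b)\,dF_X+f_\varepsilon(t)\,\frac1n\sum_i\varepsilon_i+(\widehat\theta-\theta_o)^\top H(t)+o_P(n^{-1/2}).$$

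Outside $\mathcal E_h$ we have $b=O(h^q)=o(n^{-1/2})$, so the first term equals $F_\varepsilon(t)+B_n(t)+o(n^{-1/2})$. Since $H$ is bounded, inserting (C7) proves the representation.

Finally, $|B_n(t)|\le Ch\sup|b|$. By Lemma 2 this is $O(h^2)$ in all cases, and $O(h^{q+1})$ for corrected weights. $\square$

**Remark.** One may instead keep only the observations with $X_i$ in a compact subset $\mathcal X_0$ of the interior of $\mathcal X$, as HSV do when estimating $\theta_o$. Intersect all sets in Lemma 1 and Proposition 4.1 with $\{X\in\mathcal X_0\}$, and take the integrals in (4.1), (4.2) and Proposition 4.2(ii) over $\mathcal X_0$. The function $w$ in Appendix A then tends to $1_{\mathcal X_0}$ almost everywhere, by Lebesgue's density theorem. The same proof gives, uniformly in $t$,

$$\frac1n\sum_{i:X_i\in\mathcal X_0}\big\{1(\widehat\varepsilon_i\le t)-1(\varepsilon_i\le t)-f_\varepsilon(t)\varepsilon_i\big\}=(\widehat\theta-\theta_o)^\top\mathbb E\big[1_{\mathcal X_0}(X)\dot F_{\theta_o}(t|X)\big]+o_P(n^{-1/2}).$$

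There is no boundary term here, and no condition on $\mu_0$ is needed, because ordinary and corrected weights agree for $x\in\mathcal X_0$.

**Proof of Corollary 3.1.** The process $n^{-1/2}\sum_i\phi(\cdot,X_i,Y_i)$ is the sum of the classical empirical process of the $\varepsilon_i$ and of the bounded functions $f_\varepsilon$ and $H$ multiplied by $O_P(1)$ coefficients. Each part is asymptotically tight, the first by Donsker's theorem. The finite-dimensional distributions converge by the central limit theorem. $\square$

**Proof of Proposition 3.1.** Uniformly for $x=x_0+sh$ with $0\le s\le1$,

$$\bar f(x)=f_X(x_0)\mu_0(s)+O(h),\qquad \bar f(x)b(x)=hm'(x_0)f_X(x_0)\mu_1(s)+O(h^2).$$

For $x=x_1-sh$ the same formulas hold with $x_1$ in place of $x_0$ and $-\mu_1$ in place of $\mu_1$. Integrating $F_\varepsilon(t+b)-F_\varepsilon(t)=f_\varepsilon(t)b+O(h^2)$ over $\mathcal E_h$ gives the expansion of $B_n$.

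Suppose that $\mu_1(0)>0$, and let $\Psi(s)=\mu_1(s)+s\mu_0(s)$. Then $\Psi'=\mu_0>0$, $\Psi(0)>0$ and $\Psi(1)=1$. By symmetry of $K$, $\int_0^1\mu_1=\int_0^1v^2K(v)dv=0$. Hence $\int_0^1\Psi=\int_0^1s\Psi'(s)ds=1-\int_0^1\Psi$, so $\int_0^1\Psi=1/2$. By the Cauchy–Schwarz inequality,

$$\frac14\le\int_0^1\frac{\Psi}{\Psi'}\int_0^1\Psi\Psi'=\Big(\kappa+\frac12\Big)\frac{1-\Psi(0)^2}{2},$$

which forces $\kappa>0$. The last assertion now follows from Theorem 3.1. $\square$

## Appendix A. Proof of the auxiliary results

**Proof of Proposition 4.1.** Call a set $\{X\in I_1,\ \varepsilon\in I_2,\ Z_\theta\in I_3\}$ a *$\theta$-box*, where $I_1,I_2,I_3$ are arbitrary intervals, possibly unbounded. We work on the event of Lemma 1 in Appendix B, on which

$$|\nu_n(U)|\le C\big\{(kP(U)\ell)^{1/2}+k\ell n^{-1/2}\big\} \tag{A.1}$$

for every $\theta\in\Theta_n$, every $k$, and every union $U$ of $k$ disjoint $\theta$-boxes.

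We first remove $v$. For $j\ge0$, cut $\mathcal X$ at dyadic quantiles of $X$ into $2^j$ cells of probability $2^{-j}$, each partition refining the previous one. Let $v_j$ be the step function that equals, on each cell, the supremum of $v$ over that cell. Put $v_{-1}=0$. The oscillations of $v$ over the cells add up to at most $V$, and $v_0\ge v_1\ge\dots\ge v$. Hence, for $j\ge0$,

$$\int(v_j-v)\,dF_X\le2^{-j}V,\qquad\int|v_j-v_{j-1}|\,dF_X\le2^{1-j}V.$$

The sets $A_\theta(t+v_j)$ and $A_\theta(t+v_{j-1})$ are nested, and they differ by $2^j$ disjoint $\theta$-boxes. By (4.1) and (C5), these boxes have total probability at most $C2^{-j}V$. So (A.1) gives

$$\big|\nu_n(A_\theta(t+v_j))-\nu_n(A_\theta(t+v_{j-1}))\big|\le C\big\{(V\ell)^{1/2}+2^j\ell n^{-1/2}\big\}. \tag{A.2}$$

Choose $J$ with $n^{1/2}\ell^{-2}\le2^J<2n^{1/2}\ell^{-2}$, so that $J+1\le C\ell$. Using $A_\theta(t+v)\subset A_\theta(t+v_J)$, and then summing (A.2) over $0\le j\le J$, we obtain

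$$\begin{aligned}\nu_n(A_\theta(t+v))&\le\nu_n(A_\theta(t+v_J))+Cn^{1/2}2^{-J}V\\&\le\nu_n(A_\theta(t))+C\big\{(V\ell^3)^{1/2}+\ell^{-1}+V\ell^2\big\}.\end{aligned}$$

Replacing suprema by infima gives the corresponding lower bound.

It remains to compare $A_\theta(t)=\{Z_\theta\le t\}$ with $\{\varepsilon\le t\}$. Let $\delta^2=n^{-1/3}+h$. Since $Z_\theta-\varepsilon=\Lambda_\theta(Y)-\Lambda_{\theta_o}(Y)-b(X)$, (C6) and Lemma 2 give $\mathbb E|Z_\theta-\varepsilon|\le C\delta^2$. The two sets differ by the $\theta$-boxes $\{Z_\theta\le t<\varepsilon\}$ and $\{\varepsilon\le t<Z_\theta\}$. Each of these has probability at most

$$P(|\varepsilon-t|\le\delta)+P(|Z_\theta-\varepsilon|>\delta)\le C\delta.$$

By (C2), $\delta$ is bounded by a negative power of $n$. So (A.1) gives $|\nu_n(A_\theta(t))-\nu_n(\varepsilon\le t)|\le C\ell^{-1}$. $\square$

**Proof of Proposition 4.2.** We use Lemma 2 throughout, and we may suppose that $\|\widehat\theta-\theta_o\|\le n^{-1/3}$. Let $\Delta_i=\Lambda_{\widehat\theta}(Y_i)-\Lambda_{\theta_o}(Y_i)$ and $\widehat f(x)=n^{-1}\sum_iK_h(x,X_i)$. Then $u=(S+T)/\widehat f$, where

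$$S(x)=\frac1n\sum_iK_h(x,X_i)\{\varepsilon_i+m(X_i)-\bar m(x)\},\qquad T(x)=\frac1n\sum_iK_h(x,X_i)\Delta_i.$$

(i) Write $N(g)=\|g\|_2+h\|g'\|_2$. By the definition of $\bar m$, $\mathbb ES(x)=0$ for all $x$. Thus $S(x)$, $hS'(x)$, $(\widehat f-\bar f)(x)$ and $h(\widehat f-\bar f)'(x)$ are centered i.i.d. averages. Before centering, their terms are bounded by $Ch^{-1}(1+|\varepsilon_i|)1(|X_i-x|\le h)$. Each average therefore has variance at most $Ca_n^2$, and integration over $x$ gives

$$N(S)+N(\widehat f-\bar f)=O_P(a_n).$$

For $T$ the triangle inequality suffices. Since $N(K_h(\cdot,z))\le Ch^{-1/2}$,

$$N(T)\le Ch^{-1/2}\,\|\widehat\theta-\theta_o\|\,\frac1n\sum_iM(Y_i)=O_P(a_n).$$

By (B) and the fundamental theorem of calculus, every continuously differentiable $g$ on $\mathcal X$ satisfies

$$\|g\|_V\le C(\|g\|_1+\|g'\|_1). \tag{A.3}$$

In particular $\sup|\widehat f-\bar f|=O_P(a_n/h)=o_P(1)$, so $\inf\widehat f\ge1/C$ with probability tending to one. On this event $\|u\|_2\le C\|S+T\|_2=O_P(a_n)$. Since $\|\widehat f'\|_2=O_P(1/h)$, we also have

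$$\|u'\|_1\le C\|S'+T'\|_2+C\|S+T\|_2\|\widehat f'\|_2=O_P(a_n/h).$$

Together with (A.3), this proves (i).

(ii) Replacing $\widehat f$ by $\bar f$ in $\int u\,dF_X$ causes an error of at most

$$C\|S+T\|_2\|\widehat f-\bar f\|_2=O_P(a_n^2)=o_P(n^{-1/2}).$$

The functions

$$w(z)=\int K_h(x,z)\frac{f_X(x)}{\bar f(x)}\,dx$$

are bounded uniformly in $n$, and they tend to one at every interior point $z$ of $\mathcal X$.

The integral $\int(S/\bar f)\,dF_X$ is an average of centered i.i.d. terms of the form $w(X_i)\varepsilon_i+O(h)$. Its difference from $n^{-1}\sum_i\varepsilon_i$ thus has mean zero and variance at most $Cn^{-1}\{\mathbb E(w(X)-1)^2+h^2\}=o(n^{-1})$.

By the mean value theorem, for some $\theta_i$ between $\theta_o$ and $\widehat\theta$,

$$\int(T/\bar f)\,dF_X=(\widehat\theta-\theta_o)^\top\frac1n\sum_iw(X_i)\dot\Lambda_{\theta_i}(Y_i).$$

By (C6) and dominated convergence,

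$$\mathbb E\sup_{\|\theta-\theta_o\|\le n^{-1/3}}\|w(X)\dot\Lambda_\theta(Y)-\dot\Lambda_{\theta_o}(Y)\|\to0.$$

Markov's inequality and the law of large numbers show that the last average is $\lambda+o_P(1)$. This proves (ii). $\square$

## Appendix B

**Lemma 1.** *Under the assumptions of Proposition 4.1, with probability at least $1-2/n$, inequality (A.1) holds for every $\theta\in\Theta_n$, every $k$, and every union $U$ of $k$ disjoint $\theta$-boxes.*

**Proof.** Bernstein's inequality (e.g. Boucheron, Lugosi and Massart, 2013, Theorem 2.10) gives, for any fixed set $R$ and any $s>0$,

$$\mathbb P\big(|\nu_n(R)|>(2sP(R))^{1/2}+sn^{-1/2}\big)\le2e^{-s}.$$

The variables $X$, $\varepsilon$ and $Z_\theta$ have continuous distributions. For each $\theta\in\Theta_n$, cut each of the three axes into $n$ cells of probability $1/n$. Call a $\theta$-box a *grid box* if its sides are unions of consecutive cells. Since $\Theta_n$ has at most $n^{3p}$ points, there are at most $n^{3p+6}$ grid boxes in all. Take $s=(3p+7)\ell$. Then, with probability at least $1-2/n$, every grid box satisfies (A.1) with $k=1$.

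Any $\theta$-box $R$ satisfies $R^-\subset R\subset R^+$ for two grid boxes, possibly empty, with $P(R^+\setminus R^-)\le6/n$. Hence

$$\nu_n(R^-)-6n^{-1/2}\le\nu_n(R)\le\nu_n(R^+)+6n^{-1/2},$$

which extends the bound to all $\theta$-boxes. For a union of $k$ disjoint boxes, add these bounds and apply the Cauchy–Schwarz inequality. $\square$

**Lemma 2.** *Assume (C1)–(C3) and (B). For ordinary or corrected weights, and for $x,z\in\mathcal X$:*

*(i) $K_h(x,z)$ is continuously differentiable in $x$, and $|K_h(x,z)|+h|\partial_xK_h(x,z)|\le Ch^{-1}1(|z-x|\le h)$.*

*(ii) $1/C\le\bar f\le C$, $\ |\bar f'|+|\bar m'|\le C/h$, and $|b|\le Ch$.*

*(iii) $\bar f=f_X+O(h)$ and $b=O(h^q)$ uniformly outside $\mathcal E_h$. For corrected weights these bounds hold uniformly on $\mathcal X$.*

**Proof.** Part (i) is clear for ordinary weights. For $s\ge0$, (2.1) is a linear system for the coefficients of $\pi_s$, whose matrix is a positive definite Gram matrix. The matrix and the right side are continuously differentiable in $s$, and the right side vanishes for $s\ge1$. So the coefficients are continuously differentiable and vanish for $s\ge1$. This gives (i) for corrected weights.

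Next,

$$\bar f(x)=f_X(x)\int_{\mathcal X}K_h(x,z)\,dz+O(h),\qquad \bar f(x)b(x)=\int_{\mathcal X}K_h(x,z)\{m(z)-m(x)\}f_X(z)\,dz.$$

The first integral equals one in the cases listed in (iii). Otherwise it is at least $\min_{[0,1]}\mu_0>0$. Together with (i) and the quotient rule, this gives (ii) and the first part of (iii).

By (C3), for $|z-x|\le h$ the product $\{m(z)-m(x)\}f_X(z)$ equals, up to $O(h^q)$, a polynomial in $z-x$ of degree less than $q$ with no constant term. In the cases listed in (iii), this polynomial integrates to zero against $K_h(x,\cdot)$, by (C1) or (2.1). Hence $b=O(h^q)$. $\square$
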